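# Pooling for Wirelength: Tight width bounds for nested sum-decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypergraph network DE-HNN updates a net through two nested sums. Its universality theorem uses latent widths that grow linearly with the number of pooled elements, far beyond the widths used in practice. We ask how much width is needed merely to estimate wirelength. The input is $N$ locations in the unit square, the target is their rectilinear Steiner length, all maps are arbitrary continuous functions, and accuracy is the worst-case approximation ratio.

Consider $q$ inner sums of $s$ elements each, so that $N=qs$, with inner width $d'$ and outer width $d''$ above an absolute constant. We prove that the optimal ratio is $\Theta\big(\min\{\sqrt{N/\min(d',d'')},\,q\sqrt{s/d'}\}\big)$ when $d'\le s/16$, and $\Theta\big(\min\{1+\sqrt{N/d''},\,q\}\big)$ when $d'\ge 2s$.

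We then allow $L$ layers of width $w$, arbitrary fixed node encodings, and a two-level hierarchy with any number of virtual nodes over a fixed balanced partition. On a netlist consisting of one net with $N$ cells, the ratio is still $\Omega(\sqrt{N/(wL)})$. A single sum matches this bound for constant $L$ and $900\le w\le N$. The same sum approximates half-perimeter wirelength within $1+O(w^{-1/2})$, however large $N$ is.

## 1 Introduction

Netlists contain a few very large nets. In the benchmark of Luo et al. (2024), the average net has about four cells and the largest has 265,765. Their model, DE-HNN, summarizes each net by summing 64-dimensional messages.

The model is justified by a universality theorem. Every continuous nested-permutation invariant function of the nets around a given net can be written with an inner sum at each cell and an outer sum over the sinks. For $d$-dimensional features, cell degree at most $N_v$, and at most $N_\sigma$ sinks, the proof uses widths $d'=2dN_v$ and $d''=4dN_vN_\sigma$.

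There are three reasons to hope for much smaller widths. A designer needs a few specific quantities, not all continuous functions. Rough estimates are often enough. Finally, the full model also has several layers, positional and structural encodings, and a hierarchy of virtual nodes (VNs).

**Our work.** We test these hopes on rectilinear Steiner length, the least amount of wire that connects a set of locations. We give the locations to the model as input features and measure its worst-case approximation ratio. Our contributions are the following.

- We construct a single sum of width $w\ge900$ with ratio $O(1+\sqrt{N/w})$ on $N$ points (Theorem 1). The same sum approximates half-perimeter wirelength (HPWL), the proxy that Luo et al. regress, within $1+O(w^{-1/2})$.
- We determine the optimal ratio of the nested decomposition up to constant factors, as a function of both widths (Theorem 2). This holds for widths above an absolute constant, outside a constant-factor window of inner widths. For planar features and many sinks, both widths in the universality theorem are optimal up to constants, even for a constant-factor estimate of this one function.
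- We prove a lower bound of $\Omega(\sqrt{N/(wL)})$ for the full model with $L$ layers of width $w$ on a one-net netlist (Theorem 3). It allows arbitrary fixed node encodings and any number of first-level VNs over a fixed balanced partition.

**Related work on the width of pooling.** Sum-decompositions were introduced by Zaheer et al. (2017). Width about $2dN$ makes them universal on $N$ vectors in $\mathbb R^d$ (Amir et al., 2023; Tabaghi and Wang, 2024). The closest lower bounds are those of Wagstaff et al. (2022), who show that universal approximation needs width $N$ when $d=1$, and of Syed, Nambiar and Siegel (2026), who obtain $d(N-1)$ and also treat encoders that depend on the index of the element. Both papers use Borsuk–Ulam arguments, concern one pooling step, and build a hard function for the purpose. They do not give approximation ratios for a prescribed target. That question is different: the maximum needs width $N$ for exact representation but only width one for approximation (Wagstaff et al., 2022). Other lower bounds assume analytic activations (Zweig and Bruna, 2022) or messages with a bounded number of bits (Loukas, 2020).

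Our hard inputs compare many copies of a small set with many distinct small sets. This comparison comes from deterministic streaming lower bounds (Alon, Matias and Szegedy, 1999; Chakrabarti and Kale, 2016). Those proofs count bits, so they do not apply to real-valued channels. We instead use tools from Tverberg-type and equipartition theorems: elementary abelian groups (Özaydin, 1987; Volovikov, 1996), chessboard complexes (Živaljević and Vrećica, 1992), and a parity count for wreath products (Gromov, 2003). The new step is to combine them with an averaging identity that survives adaptive rounds, cell-dependent encoders and two levels of pooling.

## 2 Modeling wirelength estimation as pooling

**Wirelength.** Let $D=[0,1]^2$. A *layout* is a tuple $X\in D^N$, whose points may coincide. Its *Steiner length* $\mathrm{St}(X)$ is the least length of a connected union of axis-parallel segments containing all its points. The quantity $\mathrm{HPWL}(X)$ is the width plus the height of its bounding box. A function $f$ has *ratio* $\alpha\ge1$ for a target $F$ if
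$$F(X)\le f(X)\le\alpha F(X)\qquad\text{for all }X\in D^N .$$
The target is $\mathrm{St}$ unless we say otherwise. All constants in asymptotic notation are absolute.

**Nested sum-decompositions.** Let a net $\sigma$ have $q$ sinks. Each sink lies on $s$ further nets, and these $N=qs$ nets are distinct. Each of them carries a location $x_{j,i}\in D$ as its feature. The net $\sigma$ has a fixed feature outside $D$, and its driver lies on no other net. After absorbing constant terms, the decomposition of Luo et al. becomes
$$f(X)=\rho\Big(\sum_{j=1}^{q}\phi_2\Big(\sum_{i=1}^{s}\phi_1(x_{j,i})\Big)\Big),\tag{1}$$
where $\phi_1:D\to\mathbb R^{d'}$, $\phi_2:\mathbb R^{d'}\to\mathbb R^{d''}$ and $\rho:\mathbb R^{d''}\to\mathbb R$ are continuous. Here $N_v=s+1$ and $N_\sigma=q$. We write $\alpha(d',d'')$ for the infimum of the ratios of such functions.

**Pooling networks.** To cover the full model, partition $N$ cells into parts $V_1,\dots,V_q$, independently of the layout. In rounds $t=1,\dots,T$, a *pooling network* computes
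$$\ell_{j,t}=\sum_{v\in V_j}\phi_{v,t}\big(x_v,\ \ell_{j,<t},\ g_{<t}\big),\qquad
g_t=\sum_{j=1}^q\psi_{j,t}\big(\ell_{j,\le t},\ g_{<t}\big).\tag{2}$$
The maps are vector-valued, continuous, and defined for all real values of the history arguments. The output is a function of the *global transcript* $g=(g_1,\dots,g_T)$.

The *local budget* $W_1\ge1$ bounds the dimension of each $\ell_j=(\ell_{j,1},\dots,\ell_{j,T})$ separately. The *global budget* $W_2\ge1$ bounds the dimension of $g$. A network is *shared* if its parts have equal size, $\phi_{v,t}$ does not depend on $v$, and $\psi_{j,t}$ does not depend on $j$. Eqn (1) is a shared network with one round.

## 3 The width needed for wirelength

We state the results here and prove them in the Supplement.

### 3.1 A single sum

**Theorem 1 (Simplified).** *For every $N$ and every $w\ge900$, there is a continuous $\phi:D\to\mathbb R^w$ such that continuous functions of $\sum_v\phi(x_v)$ achieve ratio $O(1+\sqrt{N/w})$ for $\mathrm{St}$ and ratio $1+O(w^{-1/2})$ for $\mathrm{HPWL}$.*

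The encoder uses the same $w$ channels at every spatial scale. It determines a layout down to the scale at which the layout occupies on the order of $w$ grid squares. As in the universality theorem, the continuous maps can be replaced by MLPs at the cost of an arbitrarily small additive error.

### 3.2 Theoretical analysis of the nested decomposition

**Theorem 2 (Simplified).** *For $d',d''\ge1000$,*
$$\alpha(d',d'')=\begin{cases}\Theta\Big(\min\Big\{\sqrt{N/\min(d',d'')},\ \ q\sqrt{s/d'}\Big\}\Big)&\text{if }d'\le s/16,\\[2mm]
\Theta\Big(\min\Big\{1+\sqrt{N/d''},\ \ q\Big\}\Big)&\text{if }d'\ge2s.\end{cases}$$

Neither width can replace the other. If $d'\le s/16$, the ratio is $\Omega(\sqrt q)$ however large $d''$ is. Conversely, however large $d'$ is, the ratio is $\Omega(\min\{\sqrt{N/d''},q\})$. So once $q$ exceeds a suitable constant multiple of $A^2$, ratio $A$ requires
$$d'>s/16\qquad\text{and}\qquad d''=\Omega(sq/A^2).$$
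For constant $A$, these are the orders $N_v$ and $N_vN_\sigma$ used by Luo et al.

### 3.3 Augmenting the model with depth, encodings and virtual nodes

Run the full DE-HNN, with $L$ layers of width $w$, on a netlist consisting of one net with $N$ cells. Add the location of each cell to its initial features. Attach first-level VNs to a partition that does not depend on the locations, such as the Metis partition, and attach a super-VN to them.

This model is a pooling network. Degrees, Laplacian encodings and persistence features are constants, so they can be absorbed into the index $v$. The following three properties then hold by induction over the updates:

- The states of the net and of the super-VN are continuous functions of $g$.
- The state of the $j$-th VN is a continuous function of $(\ell_j,g)$.
- The state of a cell $v\in V_j$ is a continuous function of $(x_v,\ell_j,g)$.

Indeed, each layer has four upward transfers. The sum over sinks and the message of the driver each take $w$ local and $w$ global coordinates. Pooling into the first-level VNs takes $w$ local coordinates, and pooling into the super-VN takes $w$ global ones. Downward messages and residual connections take none. Thus both budgets are at most $3wL$. If initial states are obtained by pooling, we count that step as a layer.

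We call a partition *balanced* if its part sizes are within a factor of two of each other.

**Theorem 3 (Simplified).** *A pooling network over a balanced partition, with both budgets at most $W$, has ratio $\Omega(\sqrt{N/W})$. In particular, in the setting above with a balanced partition, the full DE-HNN has ratio $\Omega(\sqrt{N/(wL)})$.*

By Theorem 1, the first bound is tight for $900\le W\le N$. It does not depend on the number of VNs, even when their combined memory could hold the whole layout.

The idea is easiest to see for $k$ cells and $k$ locations. There are $k$ *stacked* layouts, each placing all cells at one location. There are also $k$ *spread* layouts, given by the cyclic assignments of cells to locations. In each family, every cell visits every location once, so the two families have the same average pooled sum. If the sum is constant on each family, a stacked layout therefore collides with a spread one. We use $O(W)$ such groups of cells, and a topological argument chooses locations that make the sums constant while keeping most locations well separated. To handle the VNs, we apply this idea at two spatial scales simultaneously.

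## 4 Conclusion

When locations are given, narrow sums estimate HPWL well. Estimating Steiner length within a constant factor requires a pooling budget linear in the size of the net. On a one-net netlist, fixed encodings and a fixed balanced two-level hierarchy do not change the order of the tradeoff.

The results have limits. They are worst-case bounds over real coordinates, with no spacing rule between cells, and our constants are too weak to constrain the benchmark sizes numerically. They concern a fixed network: on a finite grid, randomized sketches estimate spanning tree length in polylogarithmic space with good probability on each input (Frahling, Indyk and Sohler, 2005). Our upper bounds use unbounded precision. We leave open the window $s/16<d'<2s$, deeper hierarchies, and partitions that depend on the placement, which Luo et al. use in a preliminary experiment.

---

# Supplement

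## A More Background

### A.1 Steiner length

Steiner length is continuous on $D^N$, monotone under adding points, and at least the $\ell_1$-diameter. We also use two classical estimates.

**(S1)** *Any $n\ge1$ points in an axis-parallel square of side $\delta$ can be connected to each other and to its lower-left corner with length at most $4\delta\sqrt n$.*

This is the strip construction of Few (1955). Take the left side of the square and $\lceil\sqrt n\rceil$ horizontal segments across it, spaced $\delta/\lceil\sqrt n\rceil$ apart and starting at the bottom. Join each point to the segment below it.

**(S2)** *If $X$ contains $n\ge2$ points at pairwise $\ell_1$-distance at least $\delta$, then $\mathrm{St}(X)\ge n\delta/2$.*

The open $\ell_1$-balls of radius $\delta/2$ around these points are disjoint, and each contains wire of length at least $\delta/2$.

### A.2 Topological tools

We use the conventions that $(-1)$-connected means nonempty and that every complex is $(-2)$-connected.

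**(T1)** The faces of the *chessboard complex* $\Delta_{n,n'}$ are the partial injections from $[n]$ to $[n']$. If $n'\ge2n-1$, it is $(n-2)$-connected (Björner et al., 1994).

**(T2)** The join of an $(a-2)$-connected complex and a $(b-2)$-connected complex is $(a+b-2)$-connected. For a finite group $G$, a free $G$-CW complex of dimension $u$ admits an equivariant map to every $(u-1)$-connected $G$-space. See Matoušek (2003).

**(T3)** Consider a rank-$u$ real vector bundle over a closed smooth $u$-manifold. The number of zeros of a section transverse to the zero section equals, modulo two, the top Stiefel–Whitney class evaluated on the fundamental class. If this number is odd, every continuous section has a zero. See Milnor and Stasheff (1974) for these classes.

## B Theoretical Analysis

### B.1 Preliminaries

The first lemma reduces upper bounds to statements about collisions.

**Lemma 1.** *Let $E:D^N\to\mathbb R^w$ and $F:D^N\to\mathbb R$ be continuous, and let $\alpha\ge1$. Suppose that $E(X)=E(Y)$ implies $F(X)\le\alpha F(Y)$. Then some continuous $\rho:\mathbb R^w\to\mathbb R$ satisfies $F\le\rho\circ E\le\alpha F$.*

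*Proof.* On the compact image of $E$, let $F^+$ and $F^-$ be the maximum and minimum of $F$ over each fiber. By compactness, $F^+$ is upper semicontinuous and $F^-$ is lower semicontinuous. By assumption, $F^+\le\alpha F^-$. The Hahn–Katětov–Tong insertion theorem (Tong, 1952) gives a continuous function between any such pair on a metric space. Extend it to $\mathbb R^w$ by Tietze's theorem. ∎

For $n\ge1$, define
$$p_n=\lceil\sqrt{2n}\,\rceil,\qquad\Lambda_n=\{0,1/p_n,\dots,1-1/p_n\}^2,\qquad Q_n=[0,1-1/p_n]^2 .$$
Then $\sqrt n\le p_n\le2\sqrt n$ and $|\Lambda_n|\ge2n$.

For a group $G=(\mathbb Z_2)^\kappa$ with $\kappa\ge0$, let $U(G,W)$ be the space of functions $G\to\mathbb R^W$ with mean zero. The group acts on it by translation, and its dimension is $(|G|-1)W$.

**Lemma 2.** *Let $G=(\mathbb Z_2)^\kappa$ act on a set $R$ of size $n$, and hence on $I=[m_0]\times R$. Let $U=U(G,W)$, and suppose that $u=\dim U<|I|$. There is a closed smooth $u$-manifold $M$ with a free smooth $G$-action such that:*

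1. *Some smooth equivariant map $M\to U$ is transverse to $0$ and has an odd number of orbits of zeros.*
2. *There is a continuous equivariant map $\xi:M\to Q_n^{I}$ with the following property. At every point of $M$, one can discard at most $u$ indices so that the remaining entries lie in $\Lambda_n$, and remaining entries with the same first index are distinct.*

*Proof.* If $G$ is trivial, take $M$ to be a point and choose distinct grid points for each first index. Assume now that $\kappa\ge1$.

*Part 1.* The representation $U$ consists of $W$ copies of each nontrivial character of $G$. Identify the characters with linear forms in $\mathbb F_2[t_1,\dots,t_\kappa]$. The product $P=\prod_{\chi\ne0}\chi^W$ is a nonzero homogeneous polynomial of degree $u$. Choose one of its monomials $\prod_it_i^{e_i}$, and let $M=\prod_iS^{e_i}$ with the product of the antipodal actions.

The quotient $M/G=\prod_i\mathbb{RP}^{e_i}$ has mod 2 cohomology ring $\mathbb F_2[t_1,\dots,t_\kappa]/(t_1^{e_1+1},\dots,t_\kappa^{e_\kappa+1})$. By the Whitney formula, the top Stiefel–Whitney class of $M\times_GU$ is the image of $P$. Only the chosen monomial survives, so this class is nonzero. Sections correspond to equivariant maps $M\to U$, and (T3) applied to a transverse section gives Part 1.

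*Part 2.* Let $\Delta$ be the complex whose faces are the partial maps $I\to\Lambda_n$ that are injective on each set $\{b\}\times R$. It is a join of $m_0$ chessboard complexes. Suppose a face assigns $f_b$ indices from $\{b\}\times R$, and $f$ indices in total. Its link is the join of the complexes $\Delta_{n-f_b,\,|\Lambda_n|-f_b}$. By (T1) and (T2), this link is $(|I|-f-2)$-connected.

For $1\le f\le|I|$, let $\Delta^{\ge f}$ be the order complex of the faces with at least $f$ elements. We claim that it is $(|I|-f-1)$-connected. This is an instance of rank selection (Baclawski, 1980), and we include the argument.

For $f=1$, the complex is the barycentric subdivision of $\Delta$, which is $(|I|-2)$-connected. For $f<|I|$, the complex $\Delta^{\ge f}$ arises from the nonempty complex $\Delta^{\ge f+1}$ by attaching one cone for each face of size $f$. The base of that cone is the subdivided link of the face. Attaching a cone over a $c$-connected subcomplex amounts, up to homotopy, to attaching cells of dimension at least $c+2$. It therefore leaves homotopy groups in degrees at most $c$ unchanged. Taking $c=|I|-f-2$ proves the claim by induction.

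In particular, $\Delta^{\ge|I|-u}$ is $(u-1)$-connected. By (T2), it receives an equivariant map from $M$.

Each vertex of $\Delta^{\ge|I|-u}$ is a partial map $I\to\Lambda_n$. Complete it to an element of $Q_n^I$ by sending unassigned indices to the origin, and extend affinely over simplices. This map is equivariant. On the simplex of a chain $F_0\subset F_1\subset\cdots$, every index assigned by $F_0$ keeps its value from $F_0$. Since $|F_0|\ge|I|-u$, the composite map $\xi$ has the required property. ∎

The next lemma combines two levels without letting the equations of one level use up the freedom of the other.

**Lemma 3.** *Let $(G,M_0,U_0)$ and $(H,M_1,U_1)$ be given by Lemma 2, and let $J$ be a finite $G$-set. Let $\Gamma=H^J\rtimes G$ act on $M_0\times M_1^J$ and on $U_0\oplus U_1^J$ as follows. Each copy of $H$ acts only on its own factor, while $G$ acts on the first factor and permutes the others. Then every continuous $\Gamma$-equivariant map $M_0\times M_1^J\to U_0\oplus U_1^J$ has a zero.*

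*Proof.* The action on the manifold is free. An element fixing a point has trivial $G$-component, because $G$ acts freely on $M_0$, and then all its $H$-components are trivial too. The manifold and the target have equal dimension.

Let $Z_0$ and $Z_1$ be the zero sets of the maps from Part 1 of Lemma 2. The product of these maps is $\Gamma$-equivariant and transverse to zero. Its zero set $Z_0\times Z_1^J$ has $(|Z_0|/|G|)\,(|Z_1|/|H|)^{|J|}$ orbits, which is an odd number. Apply (T3) to the associated bundle over the quotient. ∎

All our lower bounds follow from the next proposition.

**Proposition 1.** *Consider a pooling network with budgets $W_1,W_2$. Let $m,r$ be positive integers and let $K,k\ge1$ be powers of two. Assume that:*

- *at least $K$ parts have at least $mrk$ cells each;*
- *$m\ge8W_2$;*
- *either $k=1$ or $mr\ge8W_1$.*

*Then there are layouts $X,Y$ with the same global transcript such that*
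$$\mathrm{St}(X)\le8\sqrt{mr},\qquad\mathrm{St}(Y)\ge\tfrac1{16}\sqrt{mrkK}.$$
*If the network is shared, we can also require that*
$$\mathrm{St}(X)\le4\sqrt m+4\sqrt{mr/K},$$
*and that every part contributes the same summand to every $g_t$ on $X$ as on $Y$.*

*Proof.* Let $G$ and $H$ be elementary abelian 2-groups of orders $K$ and $k$. Label $K$ sufficiently large parts by $j\in G$. In each of them, label $mrk$ cells by $(b,h,i)\in[m]\times[r]\times H$. All other cells stay at the origin throughout.

The messages of the unlabeled parts in round $t$ are then continuous functions of $g_{<t}$. Add $1/K$ of their total to each $\psi_{j,t}$, $j\in G$, and omit those parts. This preserves sharing and the global transcript.

**Step 1: parameters.** We apply Lemma 2 twice.

- For $G$, take $m_0=1$, $R=[m]\times G$ and $U_0=U(G,2W_2)$. A point of the resulting manifold $M_0$ gives *corners* $z_{b,a}\in Q_{mK}$ for $b\in[m]$ and $a\in G$.
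- For $H$, take $m_0=m$, $R=[r]\times H$ and $U_1=U(H,2W_1)$. A point of the resulting manifold $M_1$ gives *offsets* $\xi_{b,h,c}\in Q_{rk}$ for $b\in[m]$, $h\in[r]$ and $c\in H$.

In both cases the group translates the last index. The lemma applies because our assumptions give
$$\dim U_0\le mK/4,\qquad\dim U_1\le mrk/4.\tag{3}$$

Let $J=G\times G$, with $G$ translating the second coordinate. A point of $M_0\times M_1^J$ gives the corners and one family of offsets $\xi^{j,a}$ for each $(j,a)\in J$. Put $p=p_{mK}$ and
$$y^{j,a}_{b,h,c}=z_{b,a}+\tfrac1p\,\xi^{j,a}_{b,h,c}\in D .$$
For $a\in G$ and $c\in H$, define a stacked and a spread layout of part $j$ by
$$X_j^{a,c}(b,h,i)=y^{j,a}_{b,h,c},\qquad Y_j^{a,c}(b,h,i)=y^{j,a}_{b,h,c+i}.$$

**Step 2: averaged transcripts.** We define vectors $\lambda^{j,a}_t$ and $\gamma_t$ by induction on $t$. Given the values from earlier rounds, set
$$A_t^{j,a}(c)=\sum_{v\in V_j}\phi_{v,t}\big(X_j^{a,c}(v),\lambda^{j,a}_{<t},\gamma_{<t}\big),\qquad
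B_t^{j,a}(c)=\sum_{v\in V_j}\phi_{v,t}\big(Y_j^{a,c}(v),\lambda^{j,a}_{<t},\gamma_{<t}\big).$$
As $c$ ranges over $H$, each cell takes the same multiset of positions in the two families. Hence $A_t^{j,a}$ and $B_t^{j,a}$ have the same mean over $c$. Define $\lambda_t^{j,a}$ to be this mean. Next set
$$A_t(a)=\sum_{j\in G}\psi_{j,t}\big(\lambda^{j,a}_{\le t},\gamma_{<t}\big),\qquad
B_t(a)=\sum_{j\in G}\psi_{j,t}\big(\lambda^{j,a+j}_{\le t},\gamma_{<t}\big).$$
These two functions have the same mean over $a\in G$. Define $\gamma_t$ to be this mean. All these quantities depend continuously on the parameters.

**Step 3: making the averages exact.** Pad the transcripts with zeros to dimensions $W_1$ and $W_2$ if necessary. The function
$$a\mapsto\big(A_t(a)-\gamma_t,\ B_t(a)-\gamma_t\big)_{t\le T}$$
belongs to $U_0$. For each $(j,a)\in J$, the function
$$c\mapsto\big(A_t^{j,a}(c)-\lambda_t^{j,a},\ B_t^{j,a}(c)-\lambda_t^{j,a}\big)_{t\le T}$$
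belongs to $U_1$. Together they define a continuous map $M_0\times M_1^J\to U_0\oplus U_1^J$.

We check equivariance by induction on $t$.

- An element of the $(j,a)$-th copy of $H$ translates the argument of $A_t^{j,a}$ and $B_t^{j,a}$. It leaves their means unchanged, and so it changes none of the other quantities in Step 2.
- An element $a_0\in G$ replaces $a$ by $a+a_0$ in the corners, the offsets, and the quantities $A_t^{j,a}$, $B_t^{j,a}$, $\lambda_t^{j,a}$. It therefore translates the argument of $A_t$ and $B_t$, and leaves $\gamma_t$ unchanged.

By Lemma 3, the map has a zero. Fix the parameters at such a zero.

Let $X$ use $X_j^{0,0}$ on part $j$, and let $Y$ use $Y_j^{j,0}$. Induction on $t$ in Eqn (2) gives
$$\begin{aligned}
\text{on }X:&\quad\ell_{j,t}=A_t^{j,0}(0)=\lambda_t^{j,0},&g_t&=A_t(0)=\gamma_t,\\
\text{on }Y:&\quad\ell_{j,t}=B_t^{j,j}(0)=\lambda_t^{j,j},&g_t&=B_t(0)=\gamma_t .
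\end{aligned}$$
So the global transcripts agree.

**Step 4: $Y$ is long.** Let $n=mrkK\ge8$. In $Y$, cell $(b,h,i)$ of part $j$ lies at $z_{b,j}+\xi^{j,j}_{b,h,i}/p$. By Lemma 2 and Eqn (3), at most $n/4$ labeled cells use a discarded corner, and at most $n/4$ use a discarded offset.

The remaining cells occupy distinct points of the lattice $(p\,p_{rk})^{-1}\mathbb Z^2$. Indeed, cells with different $(b,j)$ lie in different half-open grid squares of side $1/p$, and cells with the same $(b,j)$ have different offsets. Since $p\,p_{rk}\le4\sqrt n$, (S2) gives
$$\mathrm{St}(Y)\ge\frac n2\cdot\frac1{8\sqrt n}=\frac{\sqrt n}{16}.$$

**Step 5: $X$ is short.** By (S1), the $m$ corners $z_{b,0}$ can be connected to the origin with length at most $4\sqrt m$. The cells with first label $b$ occupy at most $rK$ distinct points, one for each pair $(j,h)$. These points lie in a square with lower-left corner $z_{b,0}$ and side $1/p\le1/\sqrt{mK}$. Applying (S1) in each square gives
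$$\mathrm{St}(X)\le4\sqrt m+m\cdot\frac{4\sqrt{rK}}{\sqrt{mK}}\le8\sqrt{mr}.$$

**Step 6: shared networks.** Repeat the construction with $J=G$, using the same offsets $\xi^{j,a}=\xi^a$ for all $j$. By sharing and induction on $t$, the quantities $A_t^{j,a}$, $B_t^{j,a}$ and $\lambda_t^{j,a}$ do not depend on $j$. One copy of $U_1$ for each $a$ therefore suffices, and Steps 3 and 4 apply as before.

Each square in Step 5 now contains at most $r$ distinct points of the cells assigned to it. This gives $\mathrm{St}(X)\le4\sqrt m+4\sqrt{mr/K}$.

Finally, $A_t(a)=K\psi_t(\lambda^{a}_{\le t},\gamma_{<t})$ equals $\gamma_t$ for every $a$. So each labeled part contributes $\gamma_t/K$ on both layouts. The messages of the unlabeled parts, and the terms we absorbed, depend only on the common global transcript. Hence the original contributions agree as well. ∎

### B.2 Proof of Theorem 1

**Theorem 1 (Detailed).** *For $N\ge1$ and $w\ge900$, there is a continuous $\phi:D\to\mathbb R^w$ with the following property. If $X,Y\in D^N$ satisfy $\sum_v\phi(x_v)=\sum_v\phi(y_v)$, then*
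$$\mathrm{St}(X)\le\big(1+1020\sqrt{N/w}\big)\,\mathrm{St}(Y),\qquad\mathrm{HPWL}(X)\le\big(1+240/\sqrt w\big)\,\mathrm{HPWL}(Y).$$
*Continuous functions of the sum achieve these two ratios.*

*Proof.* We take a rapidly converging sequence of maps in general position, as in the classical Menger–Nöbeling embedding theorem.

For $n\ge0$, let $\beta_{n,z}$ be the bilinear hat functions at the vertices $z$ of the grid $2^{-n}\mathbb Z^2\cap D$. They are nonnegative and sum to one. At most four are positive at any point $x$, and $\beta_{n,z}(x)>0$ implies $\|x-z\|_\infty<2^{-n}$.

We choose $\phi^{(n)}=\sum_z\beta_{n,z}\,e_{n,z}$, where any $w$ or fewer of the vectors $e_{n,z}\in\mathbb R^w$ at level $n$ are linearly independent. Then there is $\eta_n>0$ such that
$$\Big\|\sum_zc_z\,e_{n,z}\Big\|\ge\eta_n\max_z|c_z|\qquad\text{whenever at most $w$ of the $c_z$ are nonzero.}\tag{4}$$
The map $\phi^{(n)}$ equals its own bilinear interpolant on the next grid. By choosing $e_{n+1,z}$ in general position close enough to $\phi^{(n)}(z)$, we can ensure that
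$$\sup_D\|\phi^{(n+1)}-\phi^{(n)}\|\le\frac{2^{-n}}{32N}\min_{i\le n}\eta_i .$$
The uniform limit $\phi$ is continuous and satisfies $\sup_D\|\phi-\phi^{(n)}\|\le\eta_n/(16N)$.

Suppose that $X$ and $Y$ have the same $\phi$-sum. Their $\phi^{(n)}$-sums then differ by at most $\eta_n/8$. Call a grid vertex *active* if its hat function is positive at a point of $X$ or $Y$. Call level $n$ *sparse* if it has at most $w$ active vertices.

At a sparse level, Eqn (4) shows that $\sum_v\beta_{n,z}(x_v)$ and $\sum_v\beta_{n,z}(y_v)$ differ by at most $1/8$ for every $z$. Each point of either layout gives weight at least $1/4$ to some vertex, so the other layout has positive weight there. Thus each point of either layout is within $\ell_\infty$-distance $2\cdot2^{-n}$ of the other layout.

Level $0$ is sparse. If all levels are sparse, then $X$ and $Y$ occupy the same set of points and we are done. Otherwise, choose a sparse level $n$ such that level $n+1$ is not sparse. Put $\delta=2^{-n}$, and let $S$ be a maximal set of points of $Y$ at pairwise $\ell_\infty$-distance at least $\delta$.

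Every point of $X$ or $Y$ is within $3\delta$ of $S$. Every active vertex of level $n+1$ is therefore within $3.5\delta$ of $S$. A square of side $7\delta$ contains at most $15^2$ vertices of that level. Hence
$$|S|>w/225\ge4,\qquad\text{and by (S2),}\qquad\mathrm{St}(Y)\ge|S|\delta/2 .$$

Assign each point of $X$ to some $y\in S$ within distance $3\delta$, and let $n_y$ be the number of points assigned to $y$. By (S1), they can be connected to $y$ with length at most $24\delta\sqrt{n_y+1}$. Cauchy–Schwarz and $|S|\le N$ give
$$\mathrm{St}(X)\le\mathrm{St}(Y)+24\delta\sqrt{2N|S|}\le\Big(1+48\sqrt{2N/|S|}\Big)\mathrm{St}(Y).$$
Since $48\sqrt{450}<1020$, the first inequality follows.

Let $\tau$ be the longer side of the bounding box of $Y$. Packing gives $|S|\le(\tau/\delta+1)^2$, so $\tau\ge\delta\sqrt{|S|}/2\ge\delta\sqrt w/30$. Therefore
$$\mathrm{HPWL}(X)\le\mathrm{HPWL}(Y)+8\delta\le\big(1+240/\sqrt w\big)\mathrm{HPWL}(Y).$$
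Lemma 1 supplies the continuous decoders. ∎

### B.3 Proof of Theorem 3

We prove Theorem 3 next because one of its cases is used for Theorem 2.

**Theorem 3 (Detailed).** *Consider a pooling network on $N\ge8W$ cells, with part sizes in $[s,2s]$ and both budgets at most $W$. There are layouts $X,Y$ with the same global transcript such that*
$$\mathrm{St}(X)\le23\sqrt W,\qquad\mathrm{St}(Y)\ge\sqrt N/46 .$$
*Hence the ratio is at least $\sqrt{N/W}/1058$, and the worst-case additive error is at least $\frac12\big(\sqrt N/46-23\sqrt W\big)$. If $s<8W$, no bound on the local budget is needed.*

*Proof.* Put $m=8W$ and $r=1$.

Suppose first that $s\ge m$. Let $K$ and $k$ be the largest powers of two not exceeding $q$ and $s/m$, respectively. Then $mkK\ge sq/4\ge N/8$, and Proposition 1 applies.

Suppose now that $s<m$. Merge parts greedily into $q'\ge1$ blocks with sizes in $[m,3m)$, leaving fewer than $m$ cells over. Then $N\le4mq'$. Each block can be treated as one part: concatenate the local transcripts of its members and add their global messages. This may increase the local budget, but it leaves the global transcript unchanged. Take $k=1$, and let $K$ be the largest power of two not exceeding $q'$. Proposition 1 applies regardless of the local budget, and again $mkK\ge N/8$.

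In both cases, $\mathrm{St}(X)\le8\sqrt{8W}\le23\sqrt W$ and $\mathrm{St}(Y)\ge\sqrt{N/8}/16\ge\sqrt N/46$. The output $f$ is the same on $X$ and $Y$, which gives the additive bound. If $f$ has ratio $\alpha$, then $\mathrm{St}(Y)\le f(Y)=f(X)\le\alpha\,\mathrm{St}(X)$. ∎

**Remark 1.** For an unbalanced partition, group the parts by size into dyadic classes. Keep the class with the most cells and fix all other cells at the origin. The theorem then holds with $N/(1+\log_2N)$ in place of $N$.

### B.4 Proof of Theorem 2

**Theorem 2 (Detailed).** *Let $N=qs$ and $d',d''\ge1$, and define*
$$R_1=\min\Big\{\sqrt{N/\min(d',d'')},\ q\sqrt{s/d'}\Big\},\qquad R_2=\min\Big\{1+\sqrt{N/d''},\ q\Big\}.$$

1. *For all widths, $\alpha(d',d'')=\Omega(R_2)$. If $d'\le s/16$, then $\alpha(d',d'')=\Omega(R_1)$.*
2. *Suppose that $d',d''\ge1000$. If $d'\le s/16$, then $\alpha(d',d'')=O(R_1)$. If $d'\ge2s$, then $\alpha(d',d'')=O(R_2)$.*

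*Proof.* Let $K$ be the largest power of two not exceeding $q$.

**Lower bound $R_1$ when $d'\le d''$.** Replace $\phi_2$ by the identity, which gives a shared network with $W_1=W_2=d'$. Take $m=8d'$ and $r=1$, and let $k$ be the largest power of two not exceeding $s/m$. Then $mkK\ge N/4$.

Proposition 1 gives layouts with $\mathrm{St}(X)\le8\sqrt{8d'}$ and $\mathrm{St}(Y)\ge\sqrt N/32$ on which every part has the same inner sum. They receive the same output for any $\phi_2$ and $\rho$. So the ratio is $\Omega(\sqrt{N/d'})=\Omega(R_1)$.

**Lower bound $R_1$ when $d''<d'$.** Apply Proposition 1 to Eqn (1) itself, with $m=8d''$ and $r=\lceil d'/d''\rceil$. Then $8d'\le mr\le16d'\le s$. Let $k$ be the largest power of two not exceeding $s/(mr)$. We obtain
$$\mathrm{St}(Y)\ge\sqrt N/32,\qquad\mathrm{St}(X)\le4\sqrt{8d''}+4\sqrt{32d'/q}.$$
Since $\sqrt{Nq/d'}=q\sqrt{s/d'}$, the ratio is $\Omega(R_1)$.

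**Lower bound $R_2$.** Put $m=8d''$. If $N<m$, then $R_2\le4$ and there is nothing to prove. If $s<m\le N$, the last statement of Theorem 3 gives ratio $\Omega(\sqrt{N/d''})=\Omega(R_2)$.

If $s\ge m$, apply Proposition 1 with $k=1$ and $r=\lfloor s/m\rfloor$. This places no condition on $d'$, and it gives
$$\mathrm{St}(Y)\ge\sqrt N/32,\qquad\mathrm{St}(X)\le4\sqrt{8d''}+4\sqrt{2s/q}.$$
The ratio is again $\Omega(R_2)$.

**Upper bounds.** We use two schemes.

The *global scheme* makes the outer sum equal to the sum from Theorem 1 over all $N$ points.

The *local scheme* assumes that the inner sum of each part $X_j$ continuously determines its centroid $\bar x_j$ and an estimate $\theta_j$ with $\mathrm{St}(X_j)\le\theta_j\le\alpha_0\,\mathrm{St}(X_j)$. Let $\phi_2$ output the four numbers $(\theta_j,\bar x_j,\|\bar x_j\|_2^2)$, and write $\bar x$ for the mean of the centroids. The quantity
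$$f(X)=2\sum_j\theta_j+\Big(2q\sum_j\|\bar x_j-\bar x\|_2^2\Big)^{1/2}$$
is a continuous function of the outer sum.

To see that $f\ge\mathrm{St}$, take a shortest tree on each $X_j$. Join it to $\bar x_j$ at cost at most the $\ell_1$-diameter of $X_j$, which is at most $\theta_j$. Then join each $\bar x_j$ to $\bar x$. By Cauchy–Schwarz, this last step costs at most the second term of $f$. In the other direction, $\theta_j\le\alpha_0\,\mathrm{St}(X)$ and $\|\bar x_j-\bar x\|_2\le\mathrm{St}(X)$. So the local scheme has ratio at most $(2\alpha_0+\sqrt2)\,q$.

Suppose that $d'\le s/16$. Let $\phi_1$ be the encoder from Theorem 1 for $N$ points with width $\min(d',d'')$, and let $\phi_2$ pass its coordinates through. This is the global scheme, with ratio $O(\sqrt{N/\min(d',d'')})$. Alternatively, use two inner channels for the centroid and $d'-2$ for the encoder from Theorem 1 on $s$ points. This is the local scheme with $\alpha_0=O(\sqrt{s/d'})$. The better of the two has ratio $O(R_1)$.

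Suppose that $d'\ge2s$. Identify $\mathbb R^2$ with $\mathbb C$ and take $\phi_1(x)=(x,x^2,\dots,x^s)$. By Newton's identities, the inner sum determines $X_j$ as a multiset. By Lemma 1 with $\alpha=1$, applied to each coordinate, $\phi_2$ can output any continuous symmetric function of $X_j$. We can therefore run the global scheme with width $d''$, or the local scheme with $\alpha_0=1$. The better of the two has ratio $O(R_2)$. ∎
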